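\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\def\convp{\xrightarrow{\mathbb{P}_{\sigma_0}}}
\def\ex{\mathbb{E}_{\sigma_0}}

\begin{document}

\title[A short proof of posterior consistency]{A short proof of posterior consistency for a time-inhomogeneous Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62G20, Secondary: 62M05}

\keywords{Dispersion coefficient; Posterior consistency; Realised variance; Summation by parts; Time-inhomogeneous Brownian motion}

\begin{abstract}
We give a short, self-contained proof of the theorem of Gugushvili and Spreij on posterior consistency for the dispersion coefficient of a time-inhomogeneous Brownian motion. One summation by parts reduces the theorem to computing the variance of a sum of independent random variables.
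\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Let $W$ be a Brownian motion, let $\sigma$ be a deterministic, square integrable function, and let $X$ solve
\begin{equation}
\label{sde}
dX_t=\sigma(t)dW_t, \quad X_0=0, \quad t\in[0,1].
\end{equation}
We call $\sigma$ the dispersion coefficient and write $\mathbb{P}_{\sigma}$ for the law of $X.$ The process is observed at the times $t_i=i/n,$ $i=0,\ldots,n,$ and the coefficient $\sigma_0$ that generated it is to be recovered. Under $\mathbb{P}_{\sigma}$ the increments $Y_i=X_{t_i}-X_{t_{i-1}}$ are independent, centred and Gaussian, so that the likelihood is
\begin{equation}
\label{likelih}
L_n(\sigma)=\prod_{i=1}^n \sqrt{\frac{n}{2\pi s_i^2}}\exp\left(-\frac{nY_i^2}{2s_i^2}\right),
\qquad
s_i=\left(n\int_{t_{i-1}}^{t_i}\sigma^2(u)du\right)^{1/2}.
\end{equation}
The notation suppresses the dependence of $t_i,$ $Y_i$ and $s_i$ on $n,$ and that of $s_i$ on $\sigma.$ A prior $\Pi$ on a class $\mathcal{X}$ of dispersion coefficients is updated to the posterior
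\begin{equation}
\label{bayes}
\Pi(\Sigma|X_{t_0},\ldots,X_{t_n})=\frac{\int_{\Sigma}L_n(\sigma)\Pi(d\sigma)}{\int_{\mathcal{X}}L_n(\sigma)\Pi(d\sigma)},
\end{equation}
and one asks whether this measure concentrates at $\sigma_0$ as $n\rightarrow\infty.$

Frequentist estimators in closely related models are studied in \cite{genon92}, \cite{hoffmann97} and \cite{soulier98}. The Bayesian question was answered in \cite{gugu14}: on a class of uniformly Lipschitz coefficients, bounded away from zero and infinity, every prior of full support has a consistent posterior. Contraction rates came later, in \cite{gugu16} under a quantitative condition on the prior mass, and in \cite{gugu20} for conjugate histogram priors. The main work in the first two of these papers is to control the random part of the log-likelihood for all $\sigma$ at once. This is done by weak convergence of processes indexed by $\mathcal{X}$ in the first, and by entropy bounds for empirical processes in the second.

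The purpose of this note is to prove the consistency theorem of \cite{gugu14} with no such tools. The random part of the log-likelihood is a weighted sum of the centred squared increments, and the weights $s_i^{-2}$ vary slowly with $i.$ Summation by parts therefore bounds it by a single statistic that does not involve $\sigma,$ namely an averaged error of the realised variance. After that, Markov's inequality is all the probability theory that is needed.

Section \ref{main} states the theorem, and Section \ref{prior} describes a prior to which it applies. In Section \ref{discussion} we compare the argument with earlier ones and say where its ingredients come from. The whole proof is in Section \ref{proofs}. The Appendix serves only two side remarks made in Section \ref{discussion}.

\section{Results}
\label{main}

The setting is that of \cite{gugu14}. We write $\|\cdot\|_2$ and $\|\cdot\|_{\infty}$ for the $L_2$-norm and the supremum norm on $[0,1].$

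\begin{defin}
\label{classX}
Given constants $0<\kappa<K<\infty$ and $0<M<\infty,$ the class $\mathcal{X}$ consists of the functions $\sigma:[0,1]\rightarrow[\kappa,K]$ with $|\sigma(t)-\sigma(u)|\leq M|t-u|$ for all $t,u\in[0,1].$ It carries the $L_2$-topology and the corresponding Borel sets.
\end{defin}

For $\sigma\in\mathcal{X}$ and $\varepsilon>0$ put
\begin{equation*}
U_{\sigma,\varepsilon}=\{\tau\in\mathcal{X}:\|\tau-\sigma\|_2<\varepsilon\},\qquad
V_{\sigma,\varepsilon}=\{\tau\in\mathcal{X}:\|\tau-\sigma\|_{\infty}<\varepsilon\}.
\end{equation*}

\begin{rem}
\label{measurability}
No measurability problems arise. The likelihood is continuous on $\mathcal{X},$ because each $s_i$ is. Furthermore, the difference $f$ of two members of $\mathcal{X}$ satisfies $|f|\geq\|f\|_{\infty}/2$ on an interval of length $\min\{1,\|f\|_{\infty}/(4M)\}.$ Hence the two norms induce the same topology on $\mathcal{X},$ and $V_{\sigma,\varepsilon}$ is open. \qed
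\end{rem}

\begin{defin}
\label{defconsistency}
The posterior is called consistent if, whatever the true coefficient $\sigma_0\in\mathcal{X},$ each open set $U\ni\sigma_0$ satisfies
\begin{equation*}
\Pi(U^c|X_{t_0},\ldots,X_{t_n})\convp 0, \quad n\rightarrow\infty,
\end{equation*}
where the arrow denotes convergence in $\mathbb{P}_{\sigma_0}$-probability.
\end{defin}

\begin{assump}
\label{standing}
The data are $X_{t_0},\ldots,X_{t_n},$ where $t_i=i/n$ and $X$ solves \eqref{sde} with $\sigma=\sigma_0\in\mathcal{X}.$
\end{assump}

We can now state the result, which is Theorem 1 in \cite{gugu14}.

\begin{thm}
\label{mainthm}
Let Assumption \ref{standing} hold, and let $\Pi$ be a prior on $\mathcal{X}$ such that
\begin{equation}
\label{priorC}
\Pi(V_{\sigma,\varepsilon})>0 \quad \text{for all } \sigma\in\mathcal{X} \text{ and } \varepsilon>0.
\end{equation}
Then the posterior is consistent.
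\end{thm}

\begin{rem}
Like the original proof, ours uses \eqref{priorC} only at $\sigma=\sigma_0,$ and shows that the posterior mass of $U_{\sigma_0,\varepsilon}^c$ is exponentially small in $n$ with probability tending to one. \qed
\end{rem}

\section{Example of a prior}
\label{prior}

Priors built from Gaussian processes can be found in Section 3 of \cite{gugu14}. Random polygonal lines give a more elementary example. Draw an integer $m\geq 1$ with probability $2^{-m},$ draw a point $(a_0,\ldots,a_m)$ uniformly from the polytope
\begin{equation*}
P_m=\{a\in[\kappa,K]^{m+1}: |a_j-a_{j-1}|\leq M/m,\ j=1,\ldots,m\},
\end{equation*}
which has non-empty interior, and join the points $(j/m,a_j)$ by straight lines. Let $\Pi$ be the law of the resulting element of $\mathcal{X}.$

To verify \eqref{priorC}, fix $\sigma\in\mathcal{X}$ and $m>2M/\varepsilon.$ The vector $a^{\ast}=(\sigma(j/m))_{j=0}^m$ lies in $P_m,$ and its polygonal line is uniformly within $M/m<\varepsilon/2$ of $\sigma.$ So every $a\in P_m$ with $\max_j|a_j-a_j^{\ast}|<\varepsilon/2$ yields a member of $V_{\sigma,\varepsilon}.$ By convexity, the set of such $a$ contains $a^{\ast}+\lambda(P_m-a^{\ast})$ for small $\lambda>0,$ and thus has positive volume.

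\section{Discussion}
\label{discussion}

The closest earlier argument is the one in \cite{gugu14}, and we keep its plan of bounding the numerator and the denominator of \eqref{bayes} directly. Its core is a uniform law of large numbers, Lemma 2 of that paper, obtained from the criterion for weak convergence of processes in Theorem 18.14 of \cite{vaart98}. Convergence of the marginals is checked there with a lemma on triangular arrays from \cite{genon93}. Tightness is checked with the Arzel\`a--Ascoli theorem, a continuity estimate in $\sigma$ and convergence of the quadratic variation. In our proof all of this is replaced by the identity \eqref{abel} and the variance formula \eqref{variance}. Moreover, we never identify the limit of the log-likelihood, so the repeated approximations of sums by integrals reduce to the triangle inequality \eqref{norms}. One two-sided estimate, \eqref{sandwich}, then handles both the numerator and the denominator.

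General theorems offer other routes, but leave the uniformity in $\sigma$ to be dealt with. The testing approach of \cite{schwartz65}, extended to non-identically distributed data in \cite{choudhuri04} and \cite{ghosal07}, needs exponentially powerful tests, usually assembled from a covering of the alternative, and a separate argument for the denominator. Theorem 3 in \cite{miller21} and Theorem 1 in \cite{martin22} take uniform control of the log-likelihood, or equicontinuity on a compact set, as a hypothesis. The proof below uses no tests, coverings or compactness.

The individual devices are not new. The splitting \eqref{split} of the log-likelihood into a Kullback--Leibler term and a term linear in the centred squared increments appears in Section 4 of \cite{gugu16}. Summation by parts is the classical way of bounding an error uniformly over functions of bounded variation, as in Koksma's inequality; see Chapter 2, \S 5 in \cite{kuipers74}. Deducing consistency from a uniform bound on the likelihood away from the truth goes back to \cite{wald49}. What we add is the observation that summation by parts removes the need for any asymptotic theory in this model. We are not aware of an earlier proof of Theorem \ref{mainthm} along these lines.

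Our main inequality \eqref{pathwise} holds for every data vector, and the data enter its right-hand side only through the statistic $\Delta_n$ defined in \eqref{Delta}. Combined with Lemma \ref{lemmaA} from the Appendix, it gives two further statements. First, the convergence in Theorem \ref{mainthm} holds almost surely. Second, it persists if the observed process has a square integrable drift which the likelihood \eqref{likelih} ignores; for histogram priors, robustness to a drift was shown in \cite{gugu20} by means of Girsanov's theorem. On the other hand, our bound on $\Delta_n$ is of order $n^{-1/2},$ so the argument does not reach radii of smaller order than $n^{-1/4}.$ It does not replace the derivation of the rate $n^{-1/3}\log n$ in \cite{gugu16}.

\section{Proofs}
\label{proofs}

\begin{proof}[Proof of Theorem \ref{mainthm}]
For $\sigma\in\mathcal{X}$ let $s_i$ be as in \eqref{likelih}, and let $r_i$ be the same quantity for $\sigma_0.$ By the mean value theorem, $s_i$ is a value taken by $\sigma$ on $[t_{i-1},t_i].$ Hence
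\begin{equation}
\label{cells}
\kappa\leq s_i\leq K, \qquad |s_{i+1}-s_i|\leq\frac{2M}{n}, \qquad |s_i-\sigma(t)|\leq\frac{M}{n} \ \text{ for } t\in[t_{i-1},t_i],
\end{equation}
and likewise for $r_i$ and $\sigma_0.$ The step function with values $s_i-r_i$ is thus uniformly within $2M/n$ of $\sigma-\sigma_0,$ so that
\begin{equation}
\label{norms}
\big|\,d_n(\sigma)-\|\sigma-\sigma_0\|_2\,\big|\leq\frac{2M}{n},
\quad\text{where}\quad
d_n(\sigma)=\left(\frac1n\sum_{i=1}^n(s_i-r_i)^2\right)^{1/2}.
\end{equation}

Define the errors $A_0=0,A_1,\ldots,A_n$ of the realised variance and the statistic $\Delta_n$ by
\begin{equation}
\label{Delta}
A_k=\sum_{i=1}^k\left(Y_i^2-\frac{r_i^2}{n}\right), \qquad \Delta_n=|A_n|+\frac1n\sum_{k=1}^{n-1}|A_k|.
\end{equation}
Under $\mathbb{P}_{\sigma_0}$ the $Y_i$ are independent $N(0,r_i^2/n)$ variables, whence
\begin{equation}
\label{variance}
\ex A_k^2=\sum_{i=1}^k\frac{2r_i^4}{n^2}\leq\frac{2K^4}{n}.
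\end{equation}
Therefore $\ex\Delta_n\leq 2K^2\sqrt{2/n},$ and $\Delta_n\convp 0$ by Markov's inequality. It remains to bound the posterior in terms of $\Delta_n,$ which is a deterministic task.

Substituting $Y_i^2=r_i^2/n+A_i-A_{i-1}$ in \eqref{likelih} gives
\begin{equation}
\label{split}
-\frac1n\log L_n(\sigma)=c_n+\frac1n\sum_{i=1}^n h\left(\frac{r_i}{s_i}\right)+\frac12\sum_{i=1}^n\frac{A_i-A_{i-1}}{s_i^2},
\end{equation}
where $h(x)=(x^2-1)/2-\log x,$ and $c_n=\frac12\log(2\pi e/n)+\frac1n\sum_{i}\log r_i$ does not depend on $\sigma.$ From $1-1/x\leq\log x\leq x-1$ we get $0\leq h(x)-(x-1)^2/2\leq(x-1)^2/x$ for $x>0,$ and so
\begin{equation*}
\frac{(s_i-r_i)^2}{2K^2}\leq h\left(\frac{r_i}{s_i}\right)\leq\frac{3(s_i-r_i)^2}{2\kappa^2}.
\end{equation*}
In the last term of \eqref{split} we sum by parts:
\begin{equation}
\label{abel}
\sum_{i=1}^n\frac{A_i-A_{i-1}}{s_i^2}=\frac{A_n}{s_n^2}+\sum_{k=1}^{n-1}A_k\left(\frac{1}{s_k^2}-\frac{1}{s_{k+1}^2}\right).
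\end{equation}
By \eqref{cells} we have $|s_k^{-2}-s_{k+1}^{-2}|\leq 4M/(\kappa^3n).$ The absolute value of \eqref{abel} is thus at most $C\Delta_n,$ with $C=\kappa^{-2}+4M\kappa^{-3}.$ Consequently, for every $\sigma\in\mathcal{X},$
\begin{equation}
\label{sandwich}
\frac{d_n^2(\sigma)}{2K^2}-\frac{C\Delta_n}{2}\leq-\frac1n\log L_n(\sigma)-c_n\leq\frac{3d_n^2(\sigma)}{2\kappa^2}+\frac{C\Delta_n}{2}.
\end{equation}

Now let $U\ni\sigma_0$ be open, and choose $\varepsilon>0$ with $U_{\sigma_0,\varepsilon}\subset U.$ Put $\delta=\kappa\varepsilon/(10K)$ and let $n\geq 2M/\delta.$ By \eqref{norms}, $d_n\geq\varepsilon-\delta\geq\varepsilon/2$ on $U^c,$ while $d_n\leq2\delta$ on $V_{\sigma_0,\delta}.$ In \eqref{bayes} with $\Sigma=U^c,$ restrict the integral in the denominator to $V_{\sigma_0,\delta},$ which has positive prior mass by \eqref{priorC}. Apply the first inequality of \eqref{sandwich} in the numerator and the second in the denominator. Since
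\begin{equation*}
\frac{(\varepsilon/2)^2}{2K^2}-\frac{3(2\delta)^2}{2\kappa^2}=\left(\frac18-\frac{3}{50}\right)\frac{\varepsilon^2}{K^2}\geq\frac{\varepsilon^2}{16K^2},
\end{equation*}
the outcome is
\begin{equation}
\label{pathwise}
\Pi(U^c|X_{t_0},\ldots,X_{t_n})\leq\frac{1}{\Pi(V_{\sigma_0,\delta})}\exp\left(-n\left(\frac{\varepsilon^2}{16K^2}-C\Delta_n\right)\right).
\end{equation}
As $\Delta_n\convp0,$ the right-hand side is at most $e^{-n\varepsilon^2/(32K^2)}/\Pi(V_{\sigma_0,\delta})$ with probability tending to one. The theorem follows.
\end{proof}

\appendix
\section*{Appendix}

The next lemma plays no part in the proof of Theorem \ref{mainthm}.

\begin{lemma}
\label{lemmaA}
Let Assumption \ref{standing} hold.
\begin{enumerate}[(a)]
\item Almost surely, $\Delta_n\rightarrow0.$
\item Let $b$ be a measurable process with $\int_0^1b_t^2dt<\infty$ almost surely, and let $\widetilde{\Delta}_n$ be given by \eqref{Delta} with the increments of $X$ replaced by those of $X_t+\int_0^tb_udu.$ Then $\widetilde{\Delta}_n\rightarrow0$ almost surely.
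\end{enumerate}
\end{lemma}

\begin{proof}
We have $A_k=\sum_{i\leq k}w_i\eta_i,$ where $w_i=r_i^2/n\leq K^2/n$ and the $\eta_i$ are independent centred $\chi_1^2$ variables, with second moment $2$ and fourth moment $60.$ With all indices ranging over $1,\ldots,k,$
\begin{equation*}
\ex A_k^4=60\sum_iw_i^4+12\sum_{i\neq j}w_i^2w_j^2\leq60\left(\sum_iw_i^2\right)^2\leq\frac{60K^8}{n^2}.
\end{equation*}
Minkowski's inequality gives $\ex\Delta_n^4\leq960K^8/n^2.$ Hence $\sum_n\Delta_n^4$ is almost surely finite, which proves (a).

For (b), put $B_i=\int_{t_{i-1}}^{t_i}b_udu$ and $\beta_n=\sum_{i=1}^nB_i^2.$ By the Cauchy--Schwarz inequality, $\beta_n\leq n^{-1}\int_0^1b_t^2dt,$ and replacing $Y_i$ by $Y_i+B_i$ changes each $A_k$ by at most $\beta_n+2(\beta_n\sum_{i=1}^nY_i^2)^{1/2}.$ Since $\sum_{i=1}^nY_i^2\leq K^2+\Delta_n,$
\begin{equation*}
\widetilde{\Delta}_n\leq\Delta_n+2\beta_n+4\sqrt{\beta_n(K^2+\Delta_n)},
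\end{equation*}
and (b) follows from (a).
\end{proof}

\end{document}
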